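# A Sharp Task Threshold for Global Identifiability of Compositional Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many tasks are needed to recover a library of reusable modules when each task reveals only its end-to-end behavior. In the stochastic linear task grammars of Saravanan, Salla and Kota, a task is a product of $r$ unknown $d\times d$ matrices along an unknown program. Their identifiability theorem is local, and their rate becomes informative only when there are more tasks than possible programs. We prove four results for generic libraries with $r,d\ge2$. First, the threshold for global identifiability is exactly

$$m=r+1 .$$

With high probability, $r+1$ sufficiently deep tasks determine the library and all their programs up to an explicit finite list of symmetries, while $r$ tasks do not. The programs may be small random perturbations of arbitrary words. Second, for programs from a hidden Markov source, neither $r$ nor the depths need be known: the factorization with fewest modules, and then shortest programs, is the true one. Third, with the number of tasks fixed, the posterior recovers the programs exactly and the library at rate $n^{-1/2}$. Fourth, $r+1$ tasks also suffice for nonlinear analytic modules that fix the origin.

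## 1. Introduction

The appeal of compositional structure is that a small library generates a huge family. With $r$ modules there are $r^L$ programs of depth $L$, and one hopes that a few of them reveal the rest. Saravanan et al. (2026) give this hope a precise setting. Each task draws a latent program $z_i$, multiplies shared matrices $A_1,\dots,A_r$ along it, and supplies $n$ noisy input–output pairs for the product $W_i$. The learner sees no program, no intermediate state and no isolated module.

Their theory leaves open when these data determine the library. It proves identifiability in a neighborhood of the truth, and its structural contraction theorem assumes that no distant parameter fits equally well. Its squared rate also contains $(|\mathcal L|-1)\log m/m$, where $m$ is the number of tasks and $|\mathcal L|=r^L$ for the full language. We study the underlying global question:

$$\text{for which } m \text{ do } W_1,\dots,W_m \text{ determine both } (A_a)_{a\le r} \text{ and } (z_i)_{i\le m}\,?$$

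Existing guarantees use more supervision or a simpler kind of composition. Abedsoltan et al. (2025) learn $D^T$ tasks from $O(D\log DT)$, with intermediate outputs visible and finitely many candidate modules. Kong et al. (2026) identify modules from the distribution of whole reasoning traces. Schug et al. (2024) need only linearly many unlabeled tasks, but their modules combine additively, as in dictionary learning (Cohen & Gillis, 2019). Jacobian tests for latent grammars are local (Hsu et al., 2012). Chapuy & Perarnau (2026) study recovery of the word from a composition of random functions. The geometry of random word maps has been studied with the words given (Kozma & Lubotzky, 2018; Breuillard & Glazer, 2025). The closest precedent in spirit is unlabeled rigidity (Gkioulekas et al., 2017; Gortler et al., 2019). From it we borrow the idea that one generic measurement determines a variety, which may in turn determine the labels. We know of no earlier threshold for matrix products in which both the factors and the words are unknown.

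Our first result is that the threshold is $r+1$, for every dimension $d\ge2$ and all depths beyond a polynomial bound. Parameter counting suggests this value but does not prove it. There are exponentially many competing programs, and the $(r+1)$-st task must eliminate all of them together. Our second result removes knowledge of the library size and the depths. Our third result turns identifiability into posterior contraction with finitely many tasks. Our final result covers an infinite-dimensional class of nonlinear modules, a direction proposed by Saravanan et al. (2026).

Section 2 sets up factorizations and their symmetries, and Section 3 states the theorems. Section 4 outlines the argument, and Section 5 draws a consequence for benchmark design. Complete proofs are in the appendices.

## 2. Factorizations of Linear Task Families

**Libraries and programs.** Fix $r\ge2$ and $d\ge2$. A library is a tuple $\Theta=(A_1,\dots,A_r)$ of $d\times d$ matrices. For a word $u=u_1\cdots u_k$ over $[r]$, put $A_u=A_{u_1}\cdots A_{u_k}$. Saravanan et al. (2026) list symbols in the opposite order; all our hypotheses are invariant under reversal. The row vector $c(u)\in\mathbb N^r$ counts the occurrences of each symbol. The *count matrix* of a tuple of programs has these vectors as its rows.

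A library is *generic* if its $rd^2$ entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every real library is generic. Given programs $z=(z_1,\dots,z_m)$, the task operators are $W_i=A_{z_i}$. A *factorization* is a library $\Theta'$ of at most $r$ complex matrices, together with programs $z'$, such that $A'_{z_i'}=W_i$ for all $i$. Competing factorizations are not assumed generic, random or close to the truth.

**Symmetries.** Three operations preserve all the $W_i$.

1. *Relabeling:* permute the symbols.
2. *Rotation:* if all programs share a prefix, $z_i=\gamma u_i$, replace them by $u_i\gamma$ and replace $A_a$ by $A_\gamma A_aA_\gamma^{-1}$. The inverse operation applies to a shared suffix.
3. *Rescaling:* replace $A_a$ by $\zeta_aA_a$, where $\zeta^{c(z_i)}:=\prod_a\zeta_a^{c(z_i)_a}=1$ for all $i$.

A factorization is *equivalent to the truth* if it arises from $(\Theta,z)$ by at most one operation of each kind. When the count matrix has rank $r$, there are finitely many such factorizations. For real libraries the $\zeta_a$ are then signs.

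**Assumption 2.1 (Diffuse programs).** The depths $L_i=|z_i|$ are fixed numbers in $[L,2L]$. Conditionally on some latent variable, all symbols of all programs are independent, and each takes every value in $[r]$ with probability at least $\alpha>0$.

This covers uniform programs and hidden Markov sources with positive emission probabilities. It also covers completely arbitrary programs in which each symbol is independently resampled uniformly with probability $\alpha r$.

## 3. Main Results

All probabilities in Section 3.1 refer to the programs. Each conclusion holds for all generic libraries simultaneously.

### 3.1. The threshold for global identifiability

**Theorem 3.1 ($r+1$ tasks suffice).** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 2.1 holds, $m\ge r+1$ and $L\ge(d/\alpha)^{C_0}$. Then, with probability at least*

$$1-\frac{2r^2}{\sqrt{\alpha L}},$$

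*for every generic library, every factorization with $|z_i'|=|z_i|$ for all $i$ is equivalent to the truth.*

With one task fewer, the data can be consistent with almost any programs.

**Proposition 3.2 ($r$ tasks do not suffice).** *Let $m=r$, and let $z$ have a nonsingular count matrix.*

1. *For a generic library, every $z'$ with a nonsingular count matrix occurs in a factorization.*
2. *For all real libraries in a neighborhood of $(I,\dots,I)$, every such $z'$ with the true depths occurs in a real factorization, whose library is also near $(I,\dots,I)$.*
3. *If $L_1$ is odd, every generic real library admits a real factorization with programs $1^{L_1},1^{L_2-1}2,\dots,1^{L_r-1}r$.*

Some restriction on depth is necessary in Theorem 3.1. Writing $A_2=A_1A_2'$, for example, always gives a longer factorization. It is enough to prefer short programs.

**Theorem 3.3 (The shortest factorization is the truth).** *Fix $r,d$ and $m\ge r+1$. Fix a stationary irreducible finite hidden Markov source in which every state emits every symbol with positive probability. Draw the programs independently from this source, with depths in $[L,2L]$. With probability tending to one as $L\to\infty$, the following holds for every generic library. No factorization uses fewer than $r$ modules, and every factorization with*

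$$\sum_i|z_i'|\le\sum_i|z_i|$$

*is equivalent to the truth.*

A few more tasks remove the remaining symmetries.

**Corollary 3.4 (Transfer to all compositions).** *In Theorem 3.1, suppose that all depths equal $L$ and the library is real. Outside an additional event of probability at most*

$$2(1-\alpha)^{m-1}+2^r\big(\tfrac12+e^{-2\alpha L}\big)^m,$$

*every real factorization of depth $L$ satisfies $A'_u=A_u$ for all $u\in[r]^L$, after relabeling.*

The additional probability is at most $\epsilon$ once $m=r+O(\alpha^{-1}\log(2/\epsilon))$.

### 3.2. Posterior contraction and nonlinear modules

Consider the grouped model of Saravanan et al. (2026) with language $[r]^L$. Task $i$ supplies $n$ independent pairs $(x,\,W_ix+\varepsilon)$, with independent $x\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$. The prior is a product of any law on the open simplex of program weights and a bounded density on $\{\Theta:\max_a\|A_a\|_{\rm op}\le B\}$. The true library is generic and interior to this set, and the density is bounded below near it.

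**Theorem 3.5 (Contraction with finitely many tasks).** *Fix $m\ge r+1$ programs of depth $L$ in the event of Theorem 3.1. Let $\mathcal E$ be the finite set of real factorizations equivalent to the truth. As $n\to\infty$, for every $K_n\to\infty$,*

$$\Pi\Big(Z_{1:m}=z'\text{ and }\|\Theta-\Theta'\|\le K_n/\sqrt n\ \text{ for some }(\Theta',z')\in\mathcal E\ \Big|\ \text{data}\Big)\longrightarrow1$$

*in probability, where $Z_{1:m}$ denotes the latent programs.*

For the nonlinear result, a module is any real-analytic map $f_a:\mathbb R^d\to\mathbb R^d$ with $f_a(0)=0$, and $f_u=f_{u_1}\circ\dots\circ f_{u_k}$. We require only that the Jacobians $Df_a(0)$ form a generic library. This holds almost surely for bias-free tanh networks with independent Gaussian weights and all widths at least $d$.

**Theorem 3.6 (Analytic modules).** *Work on the event of Theorem 3.1 or Theorem 3.3. Let $g_1,\dots,g_r$ be analytic maps fixing the origin, with $g_{z_i'}=f_{z_i}$ for all $i$, where $z'$ obeys the corresponding depth restriction. Then $(Dg(0),z')$ is equivalent to $(Df(0),z)$, and it determines $g$ uniquely. In particular, if the equivalence is a relabeling, then $g$ is the same relabeling of $f$.*

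## 4. Proof Architecture

The proof converts a coincidence of matrices into an identity of polynomials, and then into an identity of words:

$$A'_{z_i'}=A_{z_i}\quad\Longrightarrow\quad J'(x)=J(x^Q)\,R(x)\quad\Longrightarrow\quad z'\text{ is a relabeled rotation of }z .$$

Here $J$ and $J'$ record the programs as lattice paths, $Q$ is an integer matrix, and $R$ is a matrix of Laurent polynomials.

**Uniqueness with known programs.** The first $r$ tasks leave at most $(2L)^{rd^2}$ libraries. A spectral gap shows that one more random program rejects each false library with exponentially high probability.

**Descent through the unitary group.** Consequently the true library is, up to scalars, a rational function of any competing library. This function preserves unitarity, so it stays bounded when the competitor degenerates to block-diagonal unitary matrices. A reflection symmetry forces the limit to be block diagonal too. We descend to dimension two, where differentiation gives the polynomial identity.

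**Rigidity of paths.** The matrix $R$ is determined by short prefixes of the programs. This cuts the number of competitors from exponential to subexponential and permits a union bound. A nontrivial $R$ must turn every window of a random path into a single edge, which is very unlikely. When depths are unknown, the fluctuations of the random path first force $Q$ to be nonnegative.

## 5. Consequences for Benchmark Design

Local hardness labels do not detect the threshold. Take a language of $r$ programs with a common depth, a nonsingular count matrix and no nontrivial automorphism. At a generic library the composed operators are distinct and the program-operator map has injective derivative (Lemmas A.1 and A.2). Thus $\gamma_{\rm comp}>0$ and $\lambda_{\rm lin}>0$ in the notation of Saravanan et al. (2026), and the cell is labeled regular.

Yet near the identity, with $B>1$, Proposition 3.2 lets us assign the operators to the programs in any order. This gives $r!$ inequivalent parameters with the same grouped law. For a language of $r+1$ diffuse programs of a common large depth, Theorem 3.1 leaves only the symmetries of Section 2, with high probability. No anchor task is needed.

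## 6. Discussion

Learning the library and learning the program law have very different costs. An unrestricted law on $[r]^L$ needs exponentially many tasks, while the library, which is what transfers to new compositions, needs $r+1$.

The results concern information, and we give no efficient algorithm. In Theorem 3.5 the required $n$ depends on the library and the depth, and we do not bound it. Theorem 3.3 is asymptotic and uses a narrower class of sources than Theorem 3.1. Shallow programs and competitors with more than $r$ modules are not covered.

## Impact Statement

This work is theoretical. Its guarantees assume exact compositional structure and a generic library, and they do not certify that a trained system has recovered its modules.

## A. Notation, Generic Libraries, and Anti-Concentration

### A.1. Path polynomials

Let $t=(t_1,\dots,t_r)^\top$ be commuting variables, and let $\mathbf e_a$ be the standard row vectors. For a word $u$ define

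$$J_u(t)=\sum_{h=1}^{|u|}t^{c(u_1\cdots u_{h-1})}\,\mathbf e_{u_h}.$$

This is the abelianized derivative of Fox (1953). Writing $\bar u$ for the reversed word, the definition gives

$$J_{uv}=J_u+t^{c(u)}J_v,\qquad J_u(\mathbf 1)=c(u),\qquad J_u(t)(t-\mathbf 1)=t^{c(u)}-1, \tag{1}$$

$$J_u(t)=t^{c(u)}\,J_{\bar u}(1/t)\operatorname{diag}(t)^{-1}. \tag{2}$$

For a column vector $y$ put

$$\omega_{ab}(y)=(J_{ab}-J_{ba})\,y=(1-t_b)y_a-(1-t_a)y_b .$$

Let $M$ and $J$ be the $(r+1)\times r$ matrices with rows $c(z_i)$ and $J_{z_i}$, for $i\le r+1$. The subscript $0$ keeps the first $r$ rows, and the subscript $-i$ deletes row $i$. Primes refer to $z'$ and bars to the reversed programs.

The *order* of a Laurent polynomial is the least total degree of its monomials. It extends to quotients by subtraction, and to vectors and matrices by taking the minimum over entries. We write $A\propto A'$ when $A$ is a nonzero scalar multiple of $A'$.

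### A.2. Generic libraries

We use complex libraries in every dimension $q$ with $2\le q\le d$. Two standard facts about fields are used repeatedly. Any two generic libraries of the same dimension are related by a field automorphism of $\mathbb C$. A number fixed by all automorphisms that fix a countable subfield belongs to that subfield.

**Lemma A.1 (Finite generic fibers).** *Consider the map $\Theta\mapsto(A_{z_1},\dots,A_{z_r})$ in dimension $q$. If the image of $\Theta$ is generic, so is $\Theta$. If $\det M_0\neq0$, then:*

- *the derivative is invertible at $(I,\dots,I)$ and at every generic library;*
- *generic libraries have generic images;*
- *each generic tuple has at least one and at most $(\max_i|z_i|)^{rq^2}$ preimages.*

*Proof.* The first claim follows by comparing transcendence degrees. The derivative at the identity is $M_0\otimes\mathrm{Id}$. So the Jacobian determinant is a nonzero polynomial over $\mathbb Q$, and the coordinates of the map are algebraically independent. This gives the first two items. Applying automorphisms shows that every generic tuple has a preimage. All its preimages are generic, hence isolated, and Bézout's theorem bounds their number. ∎

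An invertible library defines a representation $g\mapsto A_g$ of the free group $F_r$. The next lemma is a weak form of the strong density theorem of Breuillard et al. (2012).

**Lemma A.2 (Trivial centralizers).** *If $\Theta$ is generic and $H\le F_r$ is not cyclic, then the image of $H$ has trivial centralizer in $PGL_q(\mathbb C)$. In particular, $F_r\to PGL_q(\mathbb C)$ is injective.*

*Proof.* The group $[H,H]$ is free and nonabelian. Embed $F_r$ in $SL_2(\mathbb Z)$. Proper algebraic subgroups of $SL_2$ are virtually solvable, so $[H,H]$ is Zariski dense and acts irreducibly on $\mathrm{Sym}^{q-1}\mathbb C^2$. By Burnside's theorem, some $q^2$ of its elements are linearly independent in this representation. Independence is the nonvanishing of a rational function over $\mathbb Q$, so it also holds at $\Theta$.

A matrix that commutes with the image of $H$ up to scalars commutes exactly with the image of $[H,H]$, and is therefore scalar. Finally, a nontrivial kernel would be a noncyclic subgroup whose image is centralized by everything. ∎

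### A.3. Two probabilistic devices

In Appendices A–D we condition on the latent variable of Assumption 2.1. Since $\alpha\le1/r$, the hypothesis of Theorem 3.1 gives $r,d,1/\alpha\le L^{1/C_0}$ and $L\ge4^{C_0}$. A probability is *negligible* if it is at most $\exp(-L^{1/5})$ once $C_0$ is a large enough absolute constant.

**Lemma A.3 (Littlewood–Offord bound).** *If $u$ consists of $k$ symbols of a program and $y\in\mathbb R^r$ is not constant, then $\sup_s\Pr[c(u)y=s]\le(2\alpha k)^{-1/2}$.*

*Proof.* Choose $a,b$ with $y_a\ne y_b$. Each symbol can be generated so that, with probability $2\alpha$, it is a fair choice between $a$ and $b$. Given that $N$ symbols are generated this way, and given the others, every atom has mass at most $(N+1)^{-1/2}$. Now use $\mathbb E(N+1)^{-1}\le(2\alpha k)^{-1}$ and Jensen's inequality. ∎

Similarly, fix $a\ne b$ and some disjoint pairs of adjacent positions in a program $u$. We can generate $u$ by declaring each pair *free* independently with probability $2\alpha^2$. The $j$-th free pair is then filled with $ab$ or $ba$ according to a fair coin $\xi_j\in\{0,1\}$. Condition on everything except the coins. The count vector $p_j$ of the prefix before the $j$-th free pair is then fixed, and (1) gives

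$$J_uy=F+\omega_{ab}(y)\sum_j\xi_j\,t^{p_j}, \tag{3}$$

where $F$ does not depend on the coins.

## B. Four Regularity Events

### B.1. Nonsingular counts

Let $E_1$ be the event that $\det M_{-i}\ne0$ for all $i\le r+1$.

**Lemma B.1.** $\Pr(E_1^c)\le r(r+1)(2\alpha L)^{-1/2}$.

*Proof.* Reveal the rows of $M_{-i}$ in order. Before each row, choose a real $y\neq0$ annihilated by the earlier rows. If $y$ is constant, the new row cannot annihilate it. Otherwise apply Lemma A.3. Sum over rows and over $i$. ∎

### B.2. Uniqueness when the programs are known

The next estimate is an explicit instance of uniform anti-concentration for random walks; see Becker & Breuillard (2025) for the general theory. We prove it directly from the following fact. If the free group on $g_1,g_2$ acts on a set with amenable stabilizers, then $\frac14(g_1+g_1^{-1}+g_2+g_2^{-1})$ has norm at most $\sqrt3/2$ on $\ell^2$ of that set. This is Kesten's (1959) bound combined with weak containment in the regular representation (Bekka et al., 2008, Appendices F and G). It implies

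$$\|g_1h-h\|^2+\|g_2h-h\|^2\ge(4-2\sqrt3)\|h\|^2\ge\tfrac12\|h\|^2 . \tag{4}$$

**Lemma B.2 (One program separates two libraries).** *Let $\Theta$ be generic and let $\tilde\Theta$ be an invertible library with $\tilde A_a\not\propto A_a$ for some $a$. Then*

$$\Pr[\tilde A_{z_i}\propto A_{z_i}]\le\exp(-\alpha^6L/1000).$$

*Proof.* Let $F_r$ act on $PGL_q(\mathbb C)$ by $g\cdot X=A_gX\tilde A_g^{-1}$. Let $O$ be the orbit of the identity. It has at least two points, and we must bound $\Pr[z_i\cdot I=I]$. If $g$ fixes two distinct points $X,Y$, then $A_g$ centralizes $XY^{-1}$. By Lemma A.2, stabilizers of ordered pairs of distinct points are therefore cyclic.

Let $\Sigma=\{u^{-1}u':u,u'\in[r]^3\}$. We claim that no unit vector $f\in\ell^2(O)$ satisfies $\|gf-f\|\le1/10$ for all $g\in\Sigma$. Suppose that one does. Replacing $f$ by $|f|$, we may assume $f\ge0$.

Fix $a\neq b$, and put $g_1=a^{-1}b$ and $g_2=a^{-1}g_1a$. These elements freely generate a free group. They lie in $\Sigma$, and so does $a'^{-1}g_ja'$ for every symbol $a'$. Let $h$ be the restriction of $f\otimes f$ to pairs of distinct points. Then $\|g_jh-h\|\le1/5$, so (4) gives $\|h\|^2\le0.16$. Hence $\sum_Xf(X)^4\ge0.84$, and some $X$ has $f(X)^2\ge0.84$.

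All other values of $f$ are at most $0.4$, so every element of $\Sigma$ fixes $X$. Thus $g_1$ and $g_2$ fix both $X$ and $a'\cdot X$, for every symbol $a'$. Pair stabilizers are cyclic, so $a'\cdot X=X$ for all $a'$. This contradicts $|O|\ge2$ and proves the claim.

If $U,U'$ are independent copies of a block of three symbols, then for unit $f$,

$$\|\mathbb E\,Uf\|^2=1-\tfrac12\,\mathbb E\|Uf-U'f\|^2\le1-\alpha^6/100 .$$

Multiplying these norm bounds over $\lfloor L/3\rfloor$ independent blocks bounds $\langle\mathbb E\,z_i\delta_I,\delta_I\rangle$ as required. ∎

Let $E_2$ be the following event. In every dimension $2\le q\le d$, for every generic $\Theta$ and every invertible $\tilde\Theta$,

$$\tilde A_{z_i}\propto A_{z_i}\ \text{ for all }i\le r+1\quad\Longrightarrow\quad\tilde A_a\propto A_a\ \text{ for all }a .$$

**Lemma B.3.** *$\Pr(E_1\setminus E_2)$ is negligible.*

*Proof.* We combine Bézout's theorem with a fresh random word, as Kozma & Lubotzky (2018) do. By applying automorphisms, it suffices to treat one generic $\Theta$ in each dimension. Condition on $z_1,\dots,z_r$ with $\det M_0\ne0$. Rescaling the $\tilde A_a$ turns the first $r$ proportionalities into equalities. By Lemma A.1, at most $(2L)^{rq^2}$ libraries remain, and they do not depend on $z_{r+1}$. Lemma B.2 bounds the failure probability by $d(2L)^{rd^2}\exp(-\alpha^6L/1000)$. ∎

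### B.3. Full rank outside codimension two

Let $E_3$ be the event that $\{t\in(\mathbb C^*)^r:\operatorname{rank}J(t)<r\}$ has codimension at least two.

**Lemma B.4.** *$\Pr(E_1\setminus E_3)$ is negligible.*

*Proof.* Suppose that the rank drops on an irreducible hypersurface $Y$ with function field $\mathbb K$. Over $\mathbb K$, some row $i$ lies in the span of the others. Then $\det J_{-i}$ vanishes on $Y$, and $J_{z_i}$ annihilates the nonzero kernel of $J_{-i}$ over $\mathbb K$.

Fix $i$ and condition on the other programs, with $\det M_{-i}\neq0$. The polynomial $\det J_{-i}$ is nonzero and has degree at most $2rL$. So there are at most $2rL$ candidates for $Y$. For each, fix $0\ne y\in\mathbb K^r$ with $J_{-i}y=0$. It remains to bound $\Pr[J_{z_i}y=0]$.

Some $\omega_{ab}(y)$ is nonzero. Otherwise $y$ is a multiple of the nonzero vector $t-\mathbf 1$. Then (1) gives $t^{c(z_j)}=1$ on $Y$ for all $j\ne i$. These equations have finitely many solutions, whereas $\dim Y\ge1$.

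Some coordinate of $t$ is nonconstant on $Y$. Hence $\mathbb K$ has a real valuation $\nu$, trivial on $\mathbb C$, that is nonzero on that coordinate. Put $N=\lceil L^{1/4}\rceil$ and $k=\lceil2N^2/\alpha\rceil$. Cut $z_i$ into at least $\alpha\sqrt L/10$ blocks of length $k+2$, and apply (3) to the last two positions of each block.

Reveal the blocks in order, without their coins, and collect the values $\nu(t^{p_j})$ at free pairs. Suppose that fewer than $N$ distinct values have been collected. The value after the next $k$ symbols is then new with probability at least $1/2$. This follows from Lemma A.3 if the $\nu(t_a)$ are not all equal, and it is automatic if they are. So each block adds a new value with conditional probability at least $\alpha^2$. By a Chernoff bound, we collect $N$ values except with probability $\exp(-\alpha^3\sqrt L/80)$.

Elements with distinct valuations are linearly independent over $\mathbb C$. Given all other coins, at most one assignment of the corresponding $N$ coins makes (3) vanish. The total failure probability is at most $2r(r+1)L\,\big(2^{-N}+\exp(-\alpha^3\sqrt L/80)\big)$. ∎

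### B.4. Order of the inverse

Let $E_4(\delta)$ be the event that $J_0$ and $\bar J_0$ are invertible and both inverses have order at least $-\delta$.

**Lemma B.5.** *(i) If $y\ne0$ is a polynomial vector and $J_uy=0$ for some nonempty word $u$, then $\operatorname{ord}\omega_{ab}(y)=\operatorname{ord}y$ for some $a\ne b$. (ii) For $\delta\le L$, $\Pr(E_4(\delta)^c)\le2r(1-\alpha^2)^{\lfloor\delta/2\rfloor}$.*

*Proof.* (i) Take $a=u_1$. The equation $J_uy=0$ gives $\operatorname{ord}y_a>\operatorname{ord}y$. Take $b$ with $\operatorname{ord}y_b=\operatorname{ord}y$.

(ii) Fix $i\le r$ and condition on the other rows of $J_0$. Choose a polynomial vector $y\ne0$ that they annihilate, and take $a,b$ from (i). Apply (3) to the first $\lfloor\delta/2\rfloor$ pairs of $z_i$. Different coin assignments give values of $J_{z_i}y$ whose difference has order less than $\operatorname{ord}y+\delta$. So at most one assignment gives $\operatorname{ord}(J_{z_i}y)>\operatorname{ord}y+\delta$.

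This event therefore has probability at most $\mathbb E\,2^{-\#\text{free pairs}}=(1-\alpha^2)^{\lfloor\delta/2\rfloor}$. If it occurs for no $i$, the vectors $y/(J_{z_i}y)$ are the columns of $J_0^{-1}$ and have order at least $-\delta$. The reversed programs are treated identically. ∎

## C. From Matrix Factorizations to a Polynomial Identity

This appendix is deterministic and places no restriction on the competing depths. For an integer matrix $Q$ with rows $Q_a$, let $x^Q$ be the column vector with entries $x^{Q_a}$.

**Proposition C.1.** *Assume $E_1\cap E_2\cap E_3$. Let $\Theta$ be generic and let $(\Theta',z')$ be a factorization. Then $\Theta'$ has $r$ modules and is generic. There are a nonsingular integer matrix $Q$ and an $r\times r$ matrix $R(x)$ of complex Laurent polynomials such that $c(z_i')=c(z_i)Q$ for all $i\le m$, and*

$$J'(x)=J(x^Q)\,R(x),\qquad R(x)(x-\mathbf 1)=x^Q-\mathbf 1 . \tag{5}$$

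*Proof.* **Step 1: determinants.** The tuple $(W_1,\dots,W_r)$ is generic by Lemma A.1. Comparing transcendence degrees, $\Theta'$ has $r$ modules and is generic. The numbers $\det A_a$ are multiplicatively independent, and so are the $\det A'_b$. For $\lambda\in\mathbb Z^m$, the relation $\prod_i(\det W_i)^{\lambda_i}=1$ is therefore equivalent both to $\sum_i\lambda_ic(z_i)=0$ and to $\sum_i\lambda_ic(z_i')=0$. Hence $c(z_i')=c(z_i)Q$ for some $Q\in GL_r(\mathbb Q)$. In particular $\det M_0'\ne0$.

**Step 2: a rational map that preserves unitarity.** In Steps 2–5, $\Theta'$ and $\Theta$ denote variable libraries. Let $P_q$ be the statement:

> For every generic $\Theta'$ in dimension $q$, there is an invertible $\Theta$ with $A_{z_i}\propto A'_{z_i'}$ for all $i\le r+1$.

By applying automorphisms, it is enough to check this for one generic $\Theta'$. Thus $P_d$ holds.

Assume $P_q$, where $2\le q\le d$. A solution $\Theta$ can be rescaled to give equality for $i\le r$, and it is then generic by Lemma A.1. By $E_2$, the solution is unique up to scalars. So the conjugation operators $\operatorname{Ad}A_a$ are fixed by every automorphism of $\mathbb C$ that fixes $\Theta'$. It follows that

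$$(\operatorname{Ad}A_a)_{a\le r}=\Psi(\Theta')$$

for a rational map $\Psi$ over $\mathbb Q$. By applying automorphisms again, the same $\Psi$ works for all generic $\Theta'$.

If $\Theta'$ is unitary, then $((A_a^*)^{-1})_a$ is another solution. Uniqueness makes each $A_a^*A_a$ scalar. Hence $\Psi$ maps generic unitary libraries into the compact set $\operatorname{Ad}(SU(q))^r$.

**Step 3: a symmetric degeneration.** Let $S=\operatorname{diag}(1,\dots,1,-1)$. For each $b$, take $D_b\in U(q-1)\times U(1)$ and a skew-Hermitian $X_b$ with $SX_bS=-X_b$. Put

$$A_b'(\tau)=\exp(\tau X_b)\,D_b,\qquad\text{so that}\qquad A_b'(-\tau)=S\,A_b'(\tau)\,S .$$

The map $(D,X)\mapsto\Theta'(1)$ is real analytic on a connected manifold. Its image contains an open subset of $U(q)^r$, which is Zariski dense in $(\mathbb C^{q\times q})^r$. So $\Theta'(1)$ is generic for almost every $(D,X)$. Fix such a pair. Then $\Theta'(\tau)$ is generic for all but countably many $\tau$.

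The function $\Psi(\Theta'(\tau))$ is meromorphic in $\tau$ and bounded on a dense set of real $\tau$. It therefore has no real pole, and its values for real $\tau$ lie in $\operatorname{Ad}(SU(q))^r$. Near $\tau=0$, lift it to a smooth curve $(G_a(\tau))_a$ in $SU(q)^r$. For generic parameters, and hence by continuity for all small real $\tau$,

$$G_{z_i}(\tau)\propto A'_{z_i'}(\tau),\qquad G_a(-\tau)\propto S\,G_a(\tau)\,S . \tag{6}$$

The second relation uses uniqueness of the solution. At $\tau=0$ it gives

$$G_a(0)\,S\,G_a(0)^{-1}=\pm S . \tag{7}$$

**Step 4: descent.** If $q\ge3$, then $\operatorname{tr}S\neq0$, so the sign in (7) is positive. Each $G_a(0)$ is then block diagonal. The upper blocks of the $D_b$ form a generic library for almost every $D$. Restricting (6) at $\tau=0$ to the upper blocks proves $P_{q-1}$. By induction, $P_2$ holds.

**Step 5: differentiation in dimension two.** Let $q=2$, and put $x_b=(D_b)_{11}/(D_b)_{22}$ and $y_b=(X_b)_{12}$. Thus $(x,y)$ ranges over $\mathbb T^r\times\mathbb C^r$, where $\mathbb T$ is the unit circle. By (7), each $G_a(0)$ is diagonal or antidiagonal.

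Suppose that one of them is antidiagonal. Conjugating the tuple by a diagonal unitary matrix makes that member equal to $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and leaves the diagonal matrices $G_{z_i}(0)$ unchanged. The normalized tuples form finitely many tori of dimension $r-1$. By (6), $(x^{c(z_i')})_{i\le r}$ then lies in a fixed null subset of $\mathbb T^r$. Since $\det M_0'\ne0$, this happens only for a null set of $x$. So for almost every $(D,X)$, all the $G_a(0)$ are diagonal.

For a smooth invertible curve $G$ with $G(0)$ diagonal, define

$$\chi(G)=\frac{G_{11}(0)}{G_{22}(0)},\qquad\mu(G)=\frac{\partial_\tau G_{12}(0)}{G_{22}(0)} .$$

Both are unchanged by scalar factors. They satisfy $\chi(GH)=\chi(G)\chi(H)$ and $\mu(GH)=\mu(G)+\chi(G)\mu(H)$. Put $t_a=\chi(G_a)$ and $s_a=\mu(G_a)$. Applying $\chi$ and $\mu$ to (6) gives

$$t^{c(z_i)}=x^{c(z_i')}\quad(i\le r+1),\qquad J(t)\,s=J'(x)\,y . \tag{8}$$

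**Step 6: polynomiality and integrality.** Choose $N\ge1$ with $NQ$ integral, and write $x_b=\theta_b^N$. The first part of (8) says that $t_a=\zeta_a\theta^{NQ_a}$, where $\zeta$ lies in the finite group defined by $\zeta^{c(z_i)}=1$ for $i\le r+1$. The second part says that

$$\det\big[\,J(t)\ \big|\ J'(x)y\,\big]=0 .$$

The product of these determinants over $\zeta$ is a Laurent polynomial that vanishes for almost every $(\theta,y)\in\mathbb T^r\times\mathbb C^r$. So one factor vanishes identically. Fix that $\zeta$.

The map $\theta\mapsto t$ is a finite covering of $(\mathbb C^*)^r$, so $J(t)$ has rank $r$ over $\mathbb C(\theta)$. Therefore $J'(x)=J(t)R$ for a unique matrix $R$ over $\mathbb C(\theta)$. By Cramer's rule and $E_3$, $R$ is regular on the torus outside codimension two. Its entries are thus Laurent polynomials in $\theta$.

By (1) and (8), $J(t)R\,(x-\mathbf 1)=J(t)(t-\mathbf 1)$. Hence $R\,(x-\mathbf 1)=t-\mathbf 1$. Evaluate this at any $\theta$ whose coordinates are $N$-th roots of unity. There $x=\mathbf 1$, so $\zeta_a\theta^{NQ_a}=1$. It follows that $\zeta=\mathbf 1$ and that $Q$ is integral. Finally, $R=J_0(x^Q)^{-1}J_0'(x)$ is a function of $x$, so it is a Laurent polynomial in $x$. ∎

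## D. Rigidity at Known Depth

We prove Theorem 3.1. Set $\delta=\lceil L^{1/3}\rceil$ and work on $E_1\cap E_2\cap E_3\cap E_4(\delta)$. Take a factorization with the true depths, and take $Q,R$ from Proposition C.1. Since $MQ\mathbf 1=M\mathbf 1$, we have $Q\mathbf 1=\mathbf 1$. Write $t=x^Q$. Each $t_a$ is a monomial of total degree one, and this substitution preserves orders.

Call a vector $x^p\mathbf e_b$, with $p\in\mathbb Z^r$, an *edge*. The *level* of a term is its total degree, and $V^{(k)}$ denotes the level-$k$ part of $V$. The vector $J_u(x)$ consists of one edge at each level $0,\dots,|u|-1$, and these edges spell $u$. Write $R_a$ for row $a$ of $R$.

### D.1. Few candidates

By (5) and (2),

$$R=J_0(t)^{-1}J_0'(x)=\operatorname{diag}(t)\,\bar J_0(1/t)^{-1}\,\bar J_0'(1/x)\operatorname{diag}(x)^{-1}. \tag{9}$$

On $E_4(\delta)$, all levels of $R$ therefore lie in $[-\delta,\delta]$.

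Let $\mathcal F$ be the set of all pairs $(Q,R)$ that arise in this way from any $z,z'$ with the given depths, where $z$ lies in the four events. This set is not random.

**Lemma D.1.** $|\mathcal F|\le(2L+1)^{2r^2}r^{2r(3\delta+1)}$.

*Proof.* The matrices $M_0$ and $M_0'$ determine $Q$. Suppose that two instances, the second marked by hats, have the same $Q$. Suppose also that they have the same first $3\delta+1$ symbols in each $z_i$ and $z_i'$ with $i\le r$. Then

$$J_0(R-\hat R)=(J_0'-\hat J_0')+(\hat J_0-J_0)\hat R$$

has order at least $2\delta+1$. So $R-\hat R$ has order greater than $\delta$, and it must vanish. ∎

### D.2. A normal form

For each member of $\mathcal F$, perform the following reduction. Suppose that the levels of $R$ lie in $[j_-,j_+]$ with $j_-<j_+$, starting from $[-\delta,\delta]$.

- If $R_a^{(j_-)}=V$ for all $a$, add $(t_a-1)V$ to each row $R_a$ and increase $j_-$ by one.
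- If $R_a^{(j_+)}=t_aV$ for all $a$, subtract $(t_a-1)V$ from each row $R_a$ and decrease $j_+$ by one.

When no step applies, we have

$$R_a=\tilde R_a+(t_a-1)C,\qquad\text{and hence}\qquad J_uR=J_u\tilde R+(t^{c(u)}-1)C . \tag{10}$$

Here the row vector $C$ has levels in $[-\delta,\delta)$, and $\tilde R$ has levels in $[j_-,j_+]$. Call the candidate *flat* if $j_-=j_+$. Otherwise, neither $\tilde R_a^{(j_-)}$ nor $t_a^{-1}\tilde R_a^{(j_+)}$ is constant in $a$.

Call the positions in $(2\delta,L_1-2\delta]$ *central*.

**Lemma D.2.** *Outside an event of negligible probability, every symbol occurs at a central position of $z_1$, and no non-flat member of $\mathcal F$ satisfies $J_{z_1}(t)R=J_u(x)$ for a word $u$ of length $L_1$.*

*Proof.* The first claim fails with probability at most $r(1-\alpha)^{L-4\delta}$.

Fix a non-flat candidate and put $\ell=j_+-j_-\ge1$. Consider a window $u_0\cdots u_\ell$ of central positions of $z_1$, starting at position $h$. The level $k=h-1+j_+$ lies in $[\delta,L_1-\delta)$, so the term containing $C$ in (10) does not contribute to it. Up to a monomial factor, the level-$k$ part of $J_{z_1}R$ is

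$$t_{u_0}^{-1}\tilde R_{u_0}^{(j_+)}+F(u_1,\dots,u_{\ell-1})+t_{u_1}\cdots t_{u_{\ell-1}}\tilde R_{u_\ell}^{(j_-)} .$$

This vector must be an edge. Given the inner symbols, it has the form $\phi(u_0)+\psi(u_\ell)$ with $\phi$ and $\psi$ both nonconstant.

Choose two distinct values of $\phi$ and two of $\psi$. The four sums satisfy $V_{11}+V_{22}=V_{12}+V_{21}$, with $V_{11}\ne V_{12}$ and $V_{11}\ne V_{21}$. Distinct edges are linearly independent, so these sums cannot all be edges. The window therefore fails with probability at least $\alpha^2$.

There are at least $L/(4\delta)$ disjoint central windows, and they are independent. By Lemma D.1, the union bound $|\mathcal F|\exp(-\alpha^2L/(4\delta))$ is negligible. ∎

### D.3. Proof of Theorem 3.1

Work also on the event of Lemma D.2. By Appendix B, the total failure probability is at most $2r^2/\sqrt{\alpha L}$.

Our candidate is flat, say of level $j$. If $a$ occurs at the central position $h$, then the level-$(h-1+j)$ part of $J_{z_1'}$ is a monomial times $\tilde R_a$. So each $\tilde R_a$ is an edge, $\tilde R_a=x^{p_a}\mathbf e_{\varphi(a)}$. Multiplying the first identity in (10) by $x-\mathbf 1$ and using (5) gives

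$$x^{p_a}(x_{\varphi(a)}-1)=(t_a-1)\,g,\qquad g=1-C\,(x-\mathbf 1).$$

The left side occupies two adjacent levels, so $g$ is homogeneous. Comparing levels gives $g=x^{p_a}$ and $t_a=x_{\varphi(a)}$. Since $Q$ is nonsingular, $\varphi$ is a permutation. After relabeling we have $t=x$, and

$$J_{z_i'}=g\,J_{z_i}+(x^{c(z_i)}-1)\,C\qquad(i\le r+1), \tag{11}$$

where $g$ is a monomial of level $j$.

Suppose that $j\ge0$. The difference $J_{z_i'}-gJ_{z_i}$ has levels in $[0,L_i+j)$, so $C$ has levels in $[0,j)$. Compare (11) on three ranges of levels.

- On $[0,j)$, the vector $-C$ spells a word $\gamma$ that is a prefix of every $z_i'$.
- On $[j,L_i)$, the rest of $z_i'$ equals the first $L_i-j$ symbols of $z_i$.
- On $[L_i,L_i+j)$, the last $j$ symbols of $z_i$ are $\gamma$.

Thus $z_i=u_i\gamma$ and $z_i'=\gamma u_i$ for $i\le r+1$. The library $A'_\gamma A_a'(A'_\gamma)^{-1}$ produces $W_1,\dots,W_{r+1}$ along the true programs. By $E_2$ it equals $(\zeta_aA_a)_a$ for some scalars $\zeta_a$. Hence $A_a'=\zeta_aA_\gamma^{-1}A_aA_\gamma$.

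For any $i\le m$, the equation $A'_{z_i'}=A_{z_i}$ and Lemma A.2 now give $z_i'\gamma=\gamma z_i$, and then $\zeta^{c(z_i)}=1$. Since $|\gamma|\le L_i$, the same rotation relates all $m$ programs.

If $j<0$, then $C$ has levels in $[j,0)$. The same comparison gives $z_i=\gamma u_i$ and $z_i'=u_i\gamma$ with $|\gamma|=-j$, and the argument concludes with the opposite rotation. ∎

## E. Unknown Depths

We prove Theorem 3.3. Assumption 2.1 holds with the hidden paths as the latent variable. The claim about the number of modules is part of Proposition C.1.

It suffices to show that, with probability tending to one, every factorization of total depth at most $2mL$ has $Q\ge0$ entrywise. Indeed, each row of $Q$ is then a nonzero vector in $\mathbb N^r$. So $|z_i'|=c(z_i)Q\mathbf 1\ge|z_i|$ for all $i$. The bound on total depth forces equality, and Theorem 3.1 applies.

Fix $\epsilon>0$. Below, an event is *likely* if it has probability at least $1-\epsilon$ for all large $L$. We use a bounded number of likely events, none of which depends on the competitor. Constants may depend on $\epsilon$, $m$ and the source, but not on $L$.

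Let $\rho$ be the row vector of symbol frequencies, and let $p_{i,h}$ count the first $h$ symbols of $z_i$. Choose a constant $\delta$ so that $E_1\cap E_2\cap E_3\cap E_4(\delta)$ is likely. Let $v$ be column $b$ of $Q$, and let $\|v\|$ be its maximum norm. Under $t=x^Q$, the monomial $t^p$ has $x_b$-degree $pv$.

**Step 1: exponents of the determinant lie in a half-space.** Put $T=\sum_{i\le r}c(z_i)$. On $E_4(\delta)$, the polynomial $\det J_0$ has a monomial of degree at most $r\delta$. By (2), it also has a monomial $t^{T-p'}$ with $\|p'\|_1\le C_1:=r(\delta+1)$.

By (5), $\det J_0(x^Q)$ divides the nonzero polynomial $\det J_0'$ in the Laurent ring. The $x_b$-degrees of $\det J_0'$ lie in $[0,Tv]$. The gap between highest and lowest degree is additive under multiplication. So every monomial $t^p$ of $\det J_0$ satisfies $(T-p')v-pv\le Tv$, and hence

$$pv\ge-C_1\|v\| . \tag{12}$$

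**Step 2: these exponents follow the first program.** Write $\det J_0=J_{z_1}y$, where $y$ is the vector of cofactors. Condition on the hidden paths and on $z_2,\dots,z_r$. By Lemma B.5(i), there are symbols $a\ne a'$ such that $\omega_{aa'}(y)$ has a lowest-degree monomial $t^\beta$ of degree $\operatorname{ord}y$. On $E_4(\delta)$ this degree is at most $r\delta$.

Let $k$ be a large constant and put $s=\lceil k^{1/4}\rceil$. Apply (3) to the first $k$ pairs of $z_1$. The coefficient of $t^{p_j+\beta}$ in $\det J_0$ is a nonzero multiple of $\xi_j$ plus a function of earlier coins. It is therefore nonzero with conditional probability at least $1/2$.

So, except with probability $k(1-\alpha^2)^s$, every run of $s$ consecutive pairs contains a free pair with a nonzero coefficient. In that case each $p_{1,h}$ with $h\le k$ lies within $\ell_1$-distance $2s+1+r\delta$ of an exponent of $\det J_0$. By (12), for large $k$ it is likely that

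$$\min_{h\le k}p_{1,h}v\ge-(C_1+2s+1+r\delta)\,\|v\| . \tag{13}$$

**Step 3: $Q$ is bounded.** We use the functional central limit theorem for finite irreducible Markov chains (Meyn & Tweedie, 2009, Chapter 17). It says that $k^{-1/2}(p_{1,\lfloor k\tau\rfloor}-k\tau\rho)$, for $0\le\tau\le1$, converges to a Brownian motion whose covariance is the limiting covariance per symbol. This motion lives in the hyperplane of vectors with sum zero. It is nondegenerate there, because the emissions contribute variance of order $k$ even conditionally on the hidden path.

The convex hull of such a Brownian path almost surely contains the origin in its interior. Hence there is $c_1>0$ such that, for all large $k$, it is likely that

$$\min_{h\le k}\,(p_{1,h}-h\rho)\,v_0\le-c_1\sqrt k\,\|v_0\|\qquad\text{whenever }\rho v_0=0 .$$

For fixed $k$ it is also likely that $\|c(z_1)/L_1-\rho\|_1\le1/(2k)$.

Suppose that $\rho v\le\|v\|/k$. Since $c(z_1)v=c(z_1')_b\ge0$, we get $|\rho v|\le\|v\|/k$. The vector $v_0=v-(\rho v)\mathbf 1$ then satisfies $\rho v_0=0$ and $\|v_0\|\ge\|v\|/2$. For some $h\le k$,

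$$p_{1,h}v=(p_{1,h}-h\rho)v_0+h\,\rho v\le\big(1-c_1\sqrt k/2\big)\|v\| .$$

This contradicts (13) once $k$ is a large enough constant. Therefore

$$\rho v>\|v\|/k,\qquad\text{and so}\qquad\frac{L\|v\|}{2k}\le c(z_1)v\le|z_1'|\le2mL .$$

Every entry of $Q$ is thus bounded by $K=4km$.

**Step 4: $R$ has bounded support.** By the strong law of large numbers, for a large constant $C_2$ it is likely that $\|p_{i,h}-h\rho\|_1\le h/k+C_2$ for all $i\le r$ and all $h$. By stationarity, the same holds for the reversed programs. Step 3 then gives $p_{i,h}v\ge-C_2K$.

Now $R=\operatorname{adj}(J_0)\,J_0'/\det J_0$, and $\det J_0$ has a monomial of $x_b$-degree at most $r\delta K$. So all $x_b$-degrees in $R$ are at least $-rK(C_2+\delta)$. The second formula in (9) holds for any $Q$, and it gives a constant upper bound in the same way. This applies to every $b$.

Define the linear functional $\lambda(p)=pQ^{-1}\mathbf 1$. Since $Q$ ranges over a finite set, there is a constant integer $K'$ with $|\lambda(p)|\le K'$ for every exponent $p$ of $R$.

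**Step 5: $Q$ is nonnegative.** It is likely that, for every symbol $a$, the program $z_1$ contains a run of $2K'+5$ copies of $a$. Let $h_0$ be the center of such a run. By (5), entry $b$ of $J_{z_1'}$ is

$$\sum_hx^{p_{1,h-1}Q}\,R_{z_{1,h},\,b}(x),\qquad\text{where }\lambda(p_{1,h-1}Q)=h-1 .$$

Add up its coefficients over all exponents with $\lambda\in[h_0,h_0+1)$. Only positions inside the run contribute, and each monomial of $R_{ab}$ contributes exactly once. The sum is therefore $R_{ab}(\mathbf 1)$.

Evaluating (5) at $x=\mathbf 1$ gives $M'=MR(\mathbf 1)$, so $R(\mathbf 1)=Q$. The coefficients of $J_{z_1'}$ are nonnegative, and hence $Q_{ab}\ge0$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## F. Sharpness and Statistical Consequences

*Proof of Proposition 3.2.* Part 1 is Lemma A.1, applied first to $z$ and then to $z'$.

For part 2, each of the finitely many maps $\Theta'\mapsto(A'_{z_i'})_{i\le r}$ fixes $(I,\dots,I)$ and has invertible derivative there. The inverse function theorem gives the claim.

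For part 3, $W_1$ is invertible with distinct eigenvalues, so it has a real root $A_1'$ of odd order $L_1$. Put $A_i'=(A_1')^{1-L_i}W_i$ for $i\ge2$. ∎

*Proof of Corollary 3.4.* Condition on the latent variable. All programs share their first symbol with probability at most $(1-\alpha)^{m-1}$, and likewise their last symbol. For a nonconstant $\zeta\in\{\pm1\}^r$ we have $|\mathbb E\,\zeta^{c(z_i)}|\le(1-2\alpha)^L$. So $\zeta$ is an allowed rescaling with probability at most $(\frac12+e^{-2\alpha L})^m$. Outside these events, only relabeling and a global sign remain. The sign $-1$ is allowed only for even $L$, and it then changes no product of depth $L$. ∎

*Proof of Theorem 3.5.* Integrating out the program weights gives positive prior mass to each of the finitely many tuples $z'$. Put

$$\Delta(\Theta,z')^2=\sum_i\|A_{z_i'}-W_i\|_F^2 .$$

By Theorem 3.1, the zeros of $\Delta$ lie in $\mathcal E$. At each zero, the derivative of $\Theta\mapsto(A_{z_i'})_i$ is injective, by Proposition C.1 and Lemma A.1. The parameter set is compact. So there is $c_2>0$ such that $\Delta\ge c_2\min(1,D)$. Here $D$ is the distance from $\Theta$ to the libraries paired with $z'$ in $\mathcal E$, and $D=\infty$ if there are none.

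Let $X_i$ be the design matrix of task $i$ and let $\widehat W_i$ be its least-squares estimate. The likelihood is proportional to

$$\exp\Big(-\frac1{2\sigma^2}\sum_i\|(\widehat W_i-A_{z_i'})X_i\|_F^2\Big)$$

(Saravanan et al., 2026, Proposition B.3). For a large constant $C_3$ and large $n$, with probability arbitrarily close to one,

$$\tfrac n2I\preceq X_iX_i^\top\preceq2nI\quad\text{for all }i,\qquad\sum_i\|\widehat W_i-W_i\|_F^2\le C_3/n .$$

The sum in the exponent then lies between $n\Delta^2/4-C_3$ and $4n\Delta^2+4C_3$. Integrating over a ball of radius $n^{-1/2}$ around the truth bounds the posterior denominator below by a constant times $n^{-rd^2/2}$. By Gaussian tails, the integral over $\{D>K_n/\sqrt n\}$ is $o(n^{-rd^2/2})$. ∎

*Proof of Theorem 3.6.* By the chain rule, $\Theta'=Dg(0)$ and $z'$ factorize the Jacobians of the tasks at the origin. So they are equivalent to the truth. In particular, $\Theta'$ is generic and $\det M_0'\neq0$.

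Suppose that $g\ne\tilde g$ are two solutions with the same programs $z'$ and the same Jacobians $\Theta'$. By analyticity, their Taylor series at the origin first differ in some degree $k\ge2$. Let $H_b$ be the degree-$k$ part of $g_b-\tilde g_b$. Comparing degree-$k$ terms in the compositions along $u=z_i'$ gives

$$\sum_{h=1}^{|u|}A'_{u_1\cdots u_{h-1}}\,H_{u_h}\big(A'_{u_{h+1}\cdots u_{|u|}}\,x\big)=0\qquad(x\in\mathbb R^d,\ i\le r).$$

This is a square linear system in the coefficients of $(H_1,\dots,H_r)$. Its determinant is a polynomial in $\Theta'$ with rational coefficients. At $\Theta'=(I,\dots,I)$ the system is $M_0'\otimes\mathrm{Id}$, so this polynomial is nonzero. It therefore does not vanish at the generic library $\Theta'$. Hence every $H_b$ is zero, a contradiction. ∎
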